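# A Square-Root Law for Data-Adaptive Discriminative Feature Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discriminative feature localization, an input-dependent mask is credited with explaining a classifier when it attains a high generalized partial $R^2$ on a small budget. We ask how large a budget can ever be needed, and whether the answer changes if the classifier is refitted after masking. Consider $p$ independent continuous features and any label with $K$ classes. We show that one can delete $O(\sqrt{pK\log(K/\varepsilon)})$ features from each input, without seeing its label, so that the remaining features and the mask together carry at most $\varepsilon$ nats about the label. This order is optimal whenever it is below $p$, even for fractional masks facing one fixed classifier. For localizers that may overwrite features, the optimal order is $\sqrt{p(K+\log(1/\varepsilon))}$. Both results extend, with matching lower bounds, to dependent features. The main tool is a decomposition of any product measure into pieces that nearly preserve given means and whose samples agree in almost all coordinates.

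## 1. Introduction

A common way to explain a black-box classifier is to find, for each input, a few features whose removal ruins its predictions. Dai et al. (2023) made this a statistical procedure. Their *localizer* disrupts an input without seeing its label. They measure its importance by a generalized partial $R^2$ and its size by its largest $L_1$-norm, and they estimate the least size $\tau^0$ that attains a target $R^2$. This article determines how large $\tau^0$ can be.

### 1.1. Motivation: what does a compact localizer show?

On the MNIST digits 7 and 9, Dai et al. report an $R^2$ of about 0.87 from a budget of 17 on 784 pixels. Two questions arise in reading such a figure.

First, does a small budget reveal something about the label, or would every label admit one? Second, the classical partial $R^2$ refits the model after features are removed, while the generalized one keeps the model fixed. How much more must be removed if refitting is allowed?

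The second question is delicate because an adaptive mask is itself data. Deleting the stroke that separates a 9 from a 7 may tell a refitted model that the stroke was there. The mask must therefore hide the label from someone who knows the masking rule and sees which features are missing.

### 1.2. Prior work and our contributions

Three lines of work bear on these questions: removal-based evaluation, sparse adversarial attacks, and information-theoretic privacy.

In the first, Hooker et al. (2019) evaluate explanations by refitting after removal. Jethani et al. (2021) and Rong et al. (2022) show that masks can leak labels, and Ellinson et al. (2026) counter leakage by random replacement. In the second, concentration of measure gives attacks that change about $\sqrt p$ independent features (Mahloujifar et al., 2019). Delgosha et al. (2021) show that $\sqrt p\log p$ changes, made with knowledge of the label, defeat every classifier in a two-class Gaussian example. In the third, Ye et al. (2020) hide a known secret by sequential erasure and bound the expected number of erasures in terms of the data distribution. Rassouli and Gündüz (2021) study releases that are independent of an unobserved secret, and Liao et al. (2018) study hard distortion constraints.

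These results do not give the worst-case budget of a localizer. Bounds for attacks that see the label and overwrite features do not carry over: we show that giving up either ability changes the dependence on the number of classes from logarithmic to polynomial. To our knowledge, no sharp bound was known in either case. We make three contributions.

- Theorem 4.1 gives one deterministic deletion rule, of square-root size on every input, that reduces every classifier nearly to chance, including refitted ones.
- Theorem 4.2 determines the worst-case budget up to universal constants, jointly in the dimension, the number of classes, the tolerance and the dependence among features. Refitting does not change its order.
- Theorem 3.1 is a localization theorem for arbitrary product measures in Hamming distance. Its starting point is the convex bisection of Payne and Weinberger (1960), Gromov and Milman (1987) and Lovász and Simonovits (1993), with several constraints as in Gromov (2003). The new step passes from Euclidean closeness to exact agreement of coordinates and loses only a constant.

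## 2. Generalized partial $R^2$ with refitting

This section defines the two budgets to be compared.

### 2.1. Motivation

Let $X\in[0,1]^p$ and $Y\in\{1,\dots,K\}$, with $K\ge2$. Let $\eta(x)$ be the vector of class probabilities given $X=x$, and let $\bar\eta=\mathbb E\eta(X)$. A learner $d$ maps $\mathbb R^p$ to probability vectors and incurs the loss $L(d(x),y)=-\log d_y(x)$. All maps are measurable. We write $H$ for entropy, $I$ for mutual information, and $c,C$ for positive universal constants that may change from line to line.

A localizer is a map $\delta:[0,1]^p\to[-1,1]^p$, and $x_\delta=x-\delta(x)$ is the disrupted input. Following Dai et al., define

$$
R^2(d,\delta)=1-\frac{\mathbb EL(d(X),Y)}{\mathbb EL(d(X_\delta),Y)},\qquad J(\delta)=\sup_x\|\delta(x)\|_1 .
$$

We consider three nested classes.

- *Unrestricted localizers* $\mathcal H_b$ are all such maps.
- *Masks* $\mathcal H_{\rm mask}$ have the element-wise form $\delta(x)=x\odot\pi(x)$, with $\pi(x)\in[0,1]^p$. The auto-encoder localizers of Dai et al. have this form.
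- *Deletions* $\mathcal H_{\rm del}$ are masks for which $\pi(x)$ is the indicator of a set $S(x)$.

A learner that ignores $X$ can attain risk $H(Y)$. It is therefore natural to say that a localizer has removed all predictive information when no learner can do much better than $H(Y)$ on the disrupted input.

### 2.2. Complete localizers

**Definition 2.1 (Completeness).** A localizer is *$\varepsilon$-complete* if $I(Y;X_\delta)\le\varepsilon$.

The least risk of a refitted learner is $H(Y\mid X_\delta)$. Hence completeness is equivalent to

$$
\mathbb EL(d(X_\delta),Y)\ge H(Y)-\varepsilon \tag{1}
$$

holding for every $d$. Call $d$ *informative* if $0<\mathbb EL(d(X),Y)<H(Y)-\varepsilon$. For such a learner, (1) says that

$$
R^2(d,\delta)\ge r^2_\varepsilon(d):=1-\frac{\mathbb EL(d(X),Y)}{H(Y)-\varepsilon}.
$$

As $\varepsilon\downarrow0$, this target increases to McFadden's $R^2$ for $d$.

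**Definition 2.2 (Budgets).** For a class $\mathcal H$ and an informative learner $d$, let

$$
\tau^0_\varepsilon(d,\mathcal H)=\inf\{J(\delta):\delta\in\mathcal H,\ R^2(d,\delta)\ge r_\varepsilon^2(d)\},
$$

$$
\tau^{\rm re}_\varepsilon(\mathcal H)=\inf\{J(\delta):\delta\in\mathcal H\text{ is }\varepsilon\text{-complete}\}.
$$

The first is the budget of Dai et al. at target $r_\varepsilon^2(d)$, and the second is its refitted counterpart. For each of our classes,

$$
\tau^0_\varepsilon(d,\mathcal H)\le\tau^{\rm re}_\varepsilon(\mathcal H)\le p. \tag{2}
$$

## 3. Methods

The idea is to hide each input in a crowd. Its members agree in almost every coordinate, yet their class probabilities average to nearly $\bar\eta$. Deleting the coordinates on which they disagree makes them indistinguishable.

### 3.1. A decomposition of product measures

A *decomposition* of a law $Q$ is a random probability measure $\nu$ with $\mathbb E\nu=Q$. Given $\nu$, draw $X^1,\dots,X^N$ independently from it. Their *disagreement set* is

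$$
D=\{j:X^1_j,\dots,X^N_j\text{ are not all equal}\}.
$$

Write $\nu(f)=\int f\,d\nu$.

**Theorem 3.1 (Localization in Hamming distance).** *Let $Q$ be a product of $p$ probability measures on $\mathbb R$, and let $f\in L_2(Q;\mathbb R^m)$. For every integer $N\ge2$, every $q\ge2$ and every $\theta>0$, there is a decomposition of $Q$ such that*

$$
\mathbb E\|\nu(f)-Q(f)\|_2^2\le\theta,\qquad (\mathbb E|D|^q)^{1/q}\le C_0\sqrt{p(m\log N+q)},
$$

*where $C_0$ is a universal constant.*

No regularity of $f$ is needed, and the second bound does not depend on $\theta$. The crowd size enters only through $\sqrt{\log N}$, whereas a union bound over its members would cost a factor of $N$.

The proof has three steps. Convex bisection handles Gaussian vectors in Euclidean distance. A fair sign is then written as the sign of a sum of Gaussians on decreasing scales, so that finer scales randomize the thresholds faced by coarser ones. Finally, a general feature is written as the winner of a knockout tournament decided by fair signs. In the last two steps the costs form geometric series.

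### 3.2. A disagreement localizer

Suppose for now that $X\sim Q$, and apply Theorem 3.1 to $f=\eta-\bar\eta$. If $\iota$ is an independent uniform index, then $X^\iota\sim Q$. Given an input $x$, draw a crowd from its conditional law given $X^\iota=x$, and delete its disagreement set.

The result is a function of the crowd alone. An observer of the whole crowd would have class probabilities $N^{-1}\sum_i\eta(X^i)$, which are close to $\bar\eta$ for large $N$. If overwriting is allowed, it suffices to take $N=2$ and replace $X^1$ by $X^2$.

Two changes turn these rules into localizers. We abandon the disruption on the rare event that $D$ is too large. We also always delete the first feature, and use its fine digits in place of external randomness.

## 4. Theoretical guarantee

This section shows that the localizers above have optimal size. We allow the features to be dependent in the following sense.

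**Assumption A (Dependence).** The law of $X$ has a density $w$ with respect to a product $Q$ of atomless laws on $[0,1]$, and $\int w^2\,dQ\le e^\rho$.

Independent continuous features satisfy this with $\rho=0$. It also holds for any mixture of laws $N(\mu_y,\mathrm{Id})$ with $\|\mu_y\|_2^2\le\rho$, after each coordinate is passed through the normal distribution function. Nothing is assumed about $\eta$.

**Theorem 4.1 (Complete localization).** *Under Assumption A, the following hold for every $0<\varepsilon\le1$.*

*(i) There is a deletion localizer such that $I\big(Y;(S(X),X_\delta)\big)\le\varepsilon$ and, for all $x$,*

$$
|S(x)|\le C\sqrt{pK\big(\log(K/\varepsilon)+\rho\big)}.
$$

*(ii) There is an $\varepsilon$-complete $\delta\in\mathcal H_b$ such that, for all $x$, the number of nonzero entries of $\delta(x)$ is at most*

$$
C\sqrt{p\big(K+\log(1/\varepsilon)+\rho\big)}.
$$

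Thus a single deletion rule attains $R^2(d,\delta)\ge r_\varepsilon^2(d)$ for all informative learners at once. In the worst case, tailoring the localizer to one learner saves at most a constant factor.

**Theorem 4.2 (Square-root law).** *Fix $p\ge1$, $K\ge2$, $\rho\ge0$ and $0<\varepsilon\le10^{-4}$. Take suprema over all laws of $(X,Y)$ satisfying Assumption A and all informative learners. Then, up to universal constants,*

$$
\sup\tau^0_\varepsilon(d,\mathcal H)\asymp\sup\tau^{\rm re}_\varepsilon(\mathcal H)\asymp
\begin{cases}
\min\Big\{p,\sqrt{pK(\log(K/\varepsilon)+\rho)}\Big\},&\mathcal H=\mathcal H_{\rm del}\text{ or }\mathcal H_{\rm mask},\\[6pt]
\min\Big\{p,\sqrt{p(K+\log(1/\varepsilon)+\rho)}\Big\},&\mathcal H=\mathcal H_b.
\end{cases}
$$

The lower bounds come from the two benchmarks below. Appendix A shows that a fixed deletion set may have to contain almost every feature. Appendix B treats locally dependent features, for which $\rho$ can be large. All proofs are in Appendix C.

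## 5. A rare-class benchmark

This benchmark shows the cost of being able only to decrease features. In this section and the next, $Q$ is uniform on $[0,1]^p$. We fix $b\le p$ disjoint blocks of $n=\lfloor p/b\rfloor$ coordinates and put

$$
T_y(x)=\sum_{j\in\text{block }y}(x_j-1/2),\qquad y=1,\dots,b.
$$

Let $b\le K-1$, $0<\varepsilon\le10^{-4}$ and $\beta=10\varepsilon$. Choose $t>0$ so that $A=\{\min_yT_y\le-t\}$ has $Q(A)=\beta e^{-\rho}$. Give $X$ the density $w=e^\rho$ on $A$ and $w=(1-\beta)/(1-\beta e^{-\rho})\le1$ elsewhere. Assumption A holds because $w\le e^\rho$.

Set $Y=\arg\min_yT_y(X)$ on $A$, and $Y=b+1$ elsewhere. The learner flags the blocks with low sums:

$$
F(z)=\{y\le b:T_y(z)\le-t/2\},\qquad d_y(z)\propto\bar\eta_y\exp\big(\tfrac12\mathbf 1\{y\in F(z)\}\big).
$$

A mask cannot remove a correct flag. It must therefore raise false flags on a constant fraction of the blocks.

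**Lemma 5.1.** *For this law and learner, (1) fails for every $\delta\in\mathcal H_{\rm mask}$ with*

$$
J(\delta)\le c\min\Big\{p,\sqrt{pb(\log(b/\varepsilon)+\rho)}\Big\}.
$$

*If $b=1$, the same holds for every $\delta\in\mathcal H_b$.*

## 6. A noisy-label benchmark

This benchmark shows the cost of not seeing the label. Let $2b\le K$ and $X\sim Q$. Let $V$ be an independent uniform element of $\{1,\dots,b\}$, and define

$$
Y=(V,\operatorname{sgn}T_V(X)),\qquad d_{(v,a)}(z)=\frac{1+\frac a2\operatorname{sgn}T_v(z)}{2b}\quad(a=\pm1),
$$

with $\operatorname{sgn}0=1$. The label depends on one block, but the localizer does not know which.

**Lemma 6.1.** *For this law and learner, and for $\varepsilon\le1/5$, (1) fails for every $\delta\in\mathcal H_b$ with $\mathbb E\|\delta(X)\|_1\le c\sqrt{pb}$.*

For comparison, Marton's (1986) inequality couples any law $P$ with a product law $Q$ at expected Hamming distance at most $\sqrt{p\,\mathrm{KL}(P\|Q)/2}$. Apply it to each class-conditional law of independent features. An attacker who sees the label and overwrites features can then remove all information with at most $\sqrt{(p\log K)/2}$ changes on average. For $K\le p$, Lemma 6.1 shows that losing sight of the label raises the order to $\sqrt{pK}$. The proof of Lemma 5.1 applies even to masks that see the label, so giving up overwriting also has a polynomial cost in $K$.

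## 7. Discussion

For weakly dependent features and a fixed number of classes, every label admits a complete localizer of size about $\sqrt p$. This includes labels that depend equally on all features. A budget far below $p$ is therefore not, by itself, evidence that the signal is concentrated on a few features, even when it survives refitting. The relevant comparison is with the scale in Theorem 4.2.

Our results concern population budgets over all measurable localizers. The construction uses the law of $(X,Y)$, and we do not claim that it is efficient or that a small auto-encoder can represent it. The constants are not optimized, so the theorems give no numerical threshold for MNIST. It remains open whether a deletion rule of optimal size can be computed efficiently from an oracle for $\eta$.

## Appendix A. Fixed deletions for a linear rule

**Lemma A.1.** *Let $X$ be uniform on $[0,1]^p$ and $Y=\operatorname{sgn}\sum_j(X_j-1/2)$. If deleting a fixed set $S$ is $\varepsilon$-complete, then $|S|\ge(1-6\varepsilon)p$.*

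For the same label, Theorem 4.1 needs only $C\sqrt{p\log(2/\varepsilon)}$ adaptive deletions.

## Appendix B. Locally dependent features

**Corollary B.1.** *Suppose $X=\varphi(Z)$, where $Z\in[0,1]^n$ satisfies Assumption A and each coordinate of $Z$ enters at most $\kappa$ of the functions $\varphi_1,\dots,\varphi_p$. For $0<\varepsilon\le1$, every label and every informative learner,*

$$
\tau^0_\varepsilon(d,\mathcal H_{\rm del})\le C\kappa\sqrt{nK(\log(K/\varepsilon)+\rho)}.
$$

This covers signals and images obtained from independent noise by nonlinear filters of bounded width.

## Appendix C. Technical proofs

Let $\gamma$ be the standard Gaussian law, and let $\gamma_A$ be this law conditioned on $A$. For a real random variable, write $\|\xi\|_{L_q}=(\mathbb E|\xi|^q)^{1/q}$. We use four standard facts.

**(F1)** If $A$ is convex with $\gamma(A)>0$, $G\sim\gamma_A$, and $g$ is 1-Lipschitz, then $\mathbb Ee^{\lambda(g(G)-\mathbb Eg(G))}\le e^{\lambda^2/2}$ for all real $\lambda$. This is Gaussian concentration combined with the theorem of Caffarelli (2000) that $\gamma_A$ is a 1-Lipschitz image of $\gamma$. Consequently, the centered variable has variance at most 1 and $L_q$-norm at most $C\sqrt q$. The maximum square of $N\ge2$ copies has mean at most $C\log N$.

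**(F2)** A log-concave real variable $\xi$ with standard deviation $\sigma$ has density at most $1/\sigma$ and satisfies $\mathbb P(\xi\le\mathbb E\xi)\ge1/e$ (Lovász and Vempala, 2007, Section 5). Sums of independent log-concave variables are log-concave.

**(F3)** If $U,V\ge0$ and $\mathbb Ee^{U-V}\le1$, then $\mathbb P(U-V>u)\le e^{-u}$, and hence $\|U\|_{L_q}\le\|V\|_{L_q}+q$. If $U$ is conditionally a sum of independent $[0,1]$-valued variables with conditional mean $\mu$, this applies with $V=2\mu$.

**(F4)** By Hölder's inequality, $(\mathbb E|\xi|)^2\ge(\mathbb E\xi^2)^3/\mathbb E\xi^4$.

Through the proof of Theorem 3.1, we take $N\ge2$ and $q\ge2$, and put $M=m\log N+q$. The first lemma is the classical bisection argument in the form we need.

**Lemma C.1 (Gaussian vectors).** *Let $f:\mathbb R^n\to\mathbb R^m$ be bounded. Up to a null set, $\mathbb R^n$ has a finite partition into convex cells of positive measure with the following properties.*

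*(i) Every cell satisfies $\gamma_A(f)=\gamma(f)$.*

*(ii) Draw a cell $A$ with probability $\gamma(A)$, draw $G^1,\dots,G^N$ independently from $\gamma_A$, and put $\omega_j=\max_i|G^i_j-G^1_j|$. Then $\big\|\|\omega\|_2\big\|_{L_q}\le C\sqrt M$.*

**Proof.** Assume $\gamma(f)=0$. For a cell $A$, let $\mu_A$ and $\Sigma_A$ be the mean and covariance of $\gamma_A$. Let $\lambda_A$ be the $(m+1)$th largest eigenvalue of $\Sigma_A$, so that $\lambda_A\le1$ by (F1). If $n\le m$, use the trivial partition and set $\lambda_A=0$. Otherwise, start from $\mathbb R^n$ and bisect as follows.

On the unit sphere of the span of the top $m+1$ eigenvectors of $\Sigma_A$, the map

$$
u\mapsto\int_Af(g)\operatorname{sgn}\langle u,g-\mu_A\rangle\,d\gamma(g)\in\mathbb R^m
$$

is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $u$. Cut $A$ by the hyperplane through $\mu_A$ normal to $u$. Both parts are convex and have positive measure, and $f$ integrates to zero on each.

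Let $\xi=\langle u,G-\mu_A\rangle$ with $G\sim\gamma_A$. By the law of total variance, the cut lowers the average trace of the covariance within $A$ by at least

$$
\mathbb E\big[\mathbb E(\xi\mid\operatorname{sgn}\xi)^2\big]\ge(\mathbb E|\xi|)^2\ge c\lambda_A^3 .
$$

The last step uses (F4), $\mathbb E\xi^2\ge\lambda_A$ and (F1). Now bisect every cell in every generation. The average trace starts at $n$ and stays nonnegative, so $\mathbb E\lambda_A^3\to0$ along the generations. Since $\lambda_A\le1$, we may stop when $\|\sqrt{Nn\lambda_A}\|_{L_q}\le1$.

Condition on a final cell $A$, and let $\Pi$ project onto its top $\min(m,n)$ eigenvectors. Then

$$
\|\omega\|_2^2\le8\sum_j\max_i\langle\Pi e_j,G^i-\mu_A\rangle^2+8\sum_i\|(\mathrm{Id}-\Pi)(G^i-\mu_A)\|_2^2 .
$$

Since $\sum_j\|\Pi e_j\|_2^2\le m$, (F1) gives $\mathbb E(\|\omega\|_2^2\mid A)\le Cm\log N+8Nn\lambda_A$.

Also, $\|\omega\|_2$ is a 2-Lipschitz function of $(G^1,\dots,G^N)$, which is a Gaussian vector conditioned on the convex set $A^N$. By (F1), its conditional $L_q$-norm is at most $C(\sqrt{m\log N}+\sqrt{Nn\lambda_A}+\sqrt q)$. Taking the $L_q$-norm over $A$ proves (ii). ∎

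**Lemma C.2 (Fair signs).** *For every $f:\{-1,1\}^n\to\mathbb R^m$, the uniform law has a decomposition $\nu$, taking finitely many values, such that $\nu(f)$ always equals the uniform mean of $f$ and $\big\||D|\big\|_{L_q}\le C\sqrt{nM}$.*

**Proof.** If $n\le M$, the trivial decomposition works. Otherwise, let $h\ge1$ be the least integer with $n16^{-h}\le M$. We represent the signs as $\operatorname{sgn}W$, where $W=\sum_{t=0}^h16^{-t}G_t$ and $G_t\in\mathbb R^n$.

*Construction.* Suppose cells $A_0,\dots,A_{t-1}$ have been drawn. Let $f_t(g)$ be the mean of $f(\operatorname{sgn}W)$ when $G_t=g$ and the other $G_u$ are independent, with law $\gamma_{A_u}$ for $u<t$ and $\gamma$ for $u>t$. Apply Lemma C.1 to $f_t$, with $2q$ in place of $q$. Using fresh randomness, draw its cell $A_t$ and its points $G_t^1,\dots,G_t^N$. The associated vector $\omega_t$ satisfies

$$
\big\|\|\omega_t\|_2\big\|_{L_{2q}}\le C\sqrt M. \tag{3}
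$$

Let $\mathcal F_t$ be generated by all draws through round $t$. Then $G_t^1$ is standard Gaussian and independent of $\mathcal F_{t-1}$.

Let $\nu$ be the law of $\operatorname{sgn}W$ for independent $G_t\sim\gamma_{A_t}$, and put $W^i=\sum_t16^{-t}G_t^i$. Each partition depends on the earlier cells but not on the earlier points. Hence, given the cells, the vectors $\operatorname{sgn}W^i$ are independent with law $\nu$. Since $\operatorname{sgn}W^1$ is uniform, $\nu$ is a decomposition of the uniform law.

For $t<h$ we have $\gamma(f_{t+1})=\gamma_{A_t}(f_t)=\gamma(f_t)$. Therefore $\nu(f)=\gamma_{A_h}(f_h)=\gamma(f_0)$, which is the uniform mean.

*Splitting the disagreements by scale.* If $j\in D$, then $|W^1_j|\le\sum_t16^{-t}\omega_{t,j}$. Since $\frac12+\sum_{t<h}2^{-t-2}<1$, it follows that $|D|\le\sum_{t=0}^hU_t$, where

$$
U_h=\#\{j:|W_j^1|\le2\cdot16^{-h}\omega_{h,j}\},\qquad U_t=\#\{j:|W_j^1|\le2^{t+2}16^{-t}\omega_{t,j}\}\quad(t<h).
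$$

*The last scale.* We have $U_h\le\#\{j:|W_j^1|\le16^{-h}\}+4\|\omega_h\|_2^2$. The $W_j^1$ are independent normal variables with variance at least 1. By (F3) and (3),

$$
\|U_h\|_{L_q}\le2n16^{-h}+q+CM\le CM\le C\sqrt{nM}.
$$

*The other scales.* Fix $t<h$, so that $q\le M<n16^{-t}$. Write $W^1=\sigma_t(v+\xi)$, where

$$
\sigma_t^2=\sum_{u=t+1}^h16^{-2u},\qquad v=\sigma_t^{-1}\sum_{u\le t}16^{-u}G_u^1 .
$$

Then $16^{-t-1}\le\sigma_t\le16^{-t}$. The vectors $v$ and $\omega_t$ are $\mathcal F_t$-measurable, and $\xi$ is standard Gaussian and independent of $\mathcal F_t$.

For fixed $a\in\mathbb R$ and $r\ge0$,

$$
\mathbb P(|a+\xi_j|\le r)\le\frac{Cr}{1+|a|}.
$$

Indeed, the probability is at most $re^{-a^2/8}$ when $r\le|a|/2$, and at most $\min(1,r)\le3r/(1+|a|)$ otherwise. Thus, given $\mathcal F_t$, the count $U_t$ is a sum of independent indicators whose mean satisfies

$$
\mu_t\le C2^t\sum_j\frac{\omega_{t,j}}{1+|v_j|}\le C2^t\|\omega_t\|_2\,\Lambda_t^{1/2},\qquad\Lambda_t=\sum_j(1+|v_j|)^{-2}.
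$$

The $v_j$ are independent, with densities at most $\sigma_t/\sqrt{2\pi}$. Each term of $\Lambda_t$ therefore has mean at most $\sigma_t$, and (F3) gives $\|\Lambda_t\|_{L_q}\le2n16^{-t}+q\le3n16^{-t}$. By Cauchy–Schwarz and (3),

$$
\|\mu_t\|_{L_q}\le C2^t\sqrt M\sqrt{n16^{-t}}=C2^{-t}\sqrt{nM}.
$$

Since also $q\le4^{-t}\sqrt{nM}$, (F3) gives $\|U_t\|_{L_q}\le C2^{-t}\sqrt{nM}$. Summing over $t$ completes the proof. ∎

**Proof of Theorem 3.1.** If $q>p$, take $\nu=Q$. Assume then that $q\le p$. Every decomposition satisfies $\mathbb E\|\nu(f-f')\|_2^2\le Q(\|f-f'\|_2^2)$. By approximation in $L_2$, we may therefore assume that $f$ takes finitely many values. We may also assume $Q(f)=0$.

*Tournaments.* For each feature $j$, take a complete binary tree of depth $h$, with its root at level 0. Fill its leaves with independent draws from the $j$th marginal of $Q$. Let $Z$ denote all the leaves of all the trees.

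Each internal node carries a sign that selects one of its two children. The signs at level $s$ form a vector $B_s\in\{-1,1\}^{p2^s}$. Let $X_j$ be the value at the leaf reached from the root of tree $j$. With independent fair signs, $X\sim Q$.

Let $X'$ use the same leaves and fresh fair signs. Independently over $j$, the two paths reach the same leaf with probability $2^{-h}$, and otherwise they give independent values. If $f=\sum_{S\ne\emptyset}f_S$ is the orthogonal Hoeffding decomposition under $Q$, then

$$
\mathbb E\|\mathbb E(f(X)\mid Z)\|_2^2=\mathbb E\langle f(X),f(X')\rangle=\sum_{S\ne\emptyset}2^{-h|S|}Q(\|f_S\|_2^2)\le2^{-h}Q(\|f\|_2^2). \tag{4}
$$

Choose $h\ge1$ so that this is at most $\theta$.

*Construction.* Draw $Z$, and then treat the levels in the order $s=h-1,\dots,0$. Suppose laws $\nu_u$ have been drawn for $u>s$. Let $g_s(a)$ be the mean of $f(X)$ when the leaves are $Z$, $B_s=a$, and the other $B_u$ are independent, with law $\nu_u$ for $u>s$ and uniform law for $u<s$.

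Apply Lemma C.2 to $g_s$. Using fresh randomness, draw $\nu_s$ and then independent $B_s^1,\dots,B_s^N\sim\nu_s$. Only finitely many functions $g_s$ can occur, so these choices can be made measurably.

Let $\nu$ be the law of $X$ with leaves $Z$ and independent $B_s\sim\nu_s$. Let $X^i$ be the vector determined by the signs $B_s^i$. Given $Z$ and all the $\nu_s$, the $X^i$ are independent with law $\nu$. Each $B_s^1$ is uniform and independent of $Z$ and of all draws at deeper levels, so $\mathbb E\nu=Q$.

Each step preserves the mean of $f$. Hence $\nu(f)$ equals the conditional mean in (4), which proves the first bound.

*Disagreements.* Call an internal node *split* if its $N$ signs are not all equal. Call a node *affected* if the path that starts there and follows the signs of copy 1 contains a split node. If the root of tree $j$ is unaffected, all copies reach the same leaf, so $j\notin D$.

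Counting over all trees, let $2^s\Theta_s$ and $2^s\Phi_s$ be the numbers of split and affected nodes at level $s$. Let $2^s\Psi_s$ be the number of nodes at level $s$ whose child selected by $B_s^1$ is affected. Then

$$
|D|\le\Phi_0,\qquad\Phi_s\le\Theta_s+\Psi_s,\qquad\Phi_h=0 .
$$

Given all draws at deeper levels, $2^s\Psi_s$ is a sum of independent indicators with mean $2^s\Phi_{s+1}$. Put $a_s=(1+2^{1-s})^{-1}<1$. Since $e^x-1\le x/(1-x)$ on $[0,1)$,

$$
\mathbb E\big(e^{a_s\Psi_s}\mid\text{deeper levels}\big)\le\exp\big(2^s(e^{a_s2^{-s}}-1)\Phi_{s+1}\big)\le e^{a_{s+1}\Phi_{s+1}}.
$$

Set $\Xi_s=\exp(a_s\Phi_s-\sum_{u=s}^{h-1}\Theta_u)$. Then $\Xi_s\le\exp(a_s\Psi_s-\sum_{u>s}\Theta_u)$, so $\mathbb E\Xi_s\le\mathbb E\Xi_{s+1}$. It follows that $\mathbb E\Xi_0\le\mathbb E\Xi_h=1$.

Lemma C.2, with $n=p2^s$, gives $\|\Theta_s\|_{L_q}\le C2^{-s/2}\sqrt{pM}$. Since $a_0=1/3$ and $q\le\sqrt{pM}$, (F3) yields

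$$
\big\||D|\big\|_{L_q}\le3\sum_s\|\Theta_s\|_{L_q}+3q\le C_0\sqrt{pM}.\qquad∎
$$

**Proof of Theorem 4.1.** *Step 1: a measure of leakage.* For an integrable random vector $\xi\in\mathbb R^K$ and a random element $O$, put

$$
\Delta(\xi;O)=\mathbb E\|\mathbb E(\xi\mid O)\|_1=\sup_g\mathbb E\langle\xi,g(O)\rangle,
$$

where $g$ takes values in $[-1,1]^K$. The second expression shows three things.

- Replacing $O$ by a function of $O$ cannot increase $\Delta$.
- Replacing $\xi$ by $\xi'$ changes $\Delta$ by at most $\mathbb E\|\xi-\xi'\|_1$.
- Altering $O$ on an event $E$ changes $\Delta$ by at most $2\mathbb E(\|\xi\|_1\mathbf 1_E)$.

Let $f=w(\eta-\bar\eta)$, so that $Q(f)=0$ and $Q(\|f\|_1^2)\le4e^\rho$. Let $O$ be a function of $X$, and let $\eta_O$ be the vector of class probabilities given $O$. Changing measure in the supremum gives

$$
\mathbb E\|\eta_O-\bar\eta\|_1=\Delta_Q(f(X);O),
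$$

where the right side is computed with $X\sim Q$.

Since $\int_0^1(1+\log u)^2du=1$, Cauchy–Schwarz gives $|a\log a-a'\log a'|\le\sqrt{|a-a'|}$ on $[0,1]$. Hence

$$
I(Y;O)=\mathbb E\big[H(\bar\eta)-H(\eta_O)\big]\le\sqrt{K\,\Delta_Q(f(X);O)}.
$$

It therefore suffices to achieve $\Delta_Q(f(X);O)\le\zeta:=\varepsilon^2/K$. From now on, $X\sim Q$.

*Step 2: extracting randomness.* Let $U$ be the image of $X_1$ under its distribution function. It is uniform and almost surely determines $X_1$. Put

$$
\bar X=(\lfloor2^\ell U\rfloor,X_2,\dots,X_p),\qquad V=2^\ell U-\lfloor2^\ell U\rfloor .
$$

Then $\bar X$ has a product law $\bar Q$, and $V$ is uniform and independent of $\bar X$.

Let $\bar f(\bar X)=\mathbb E(f(X)\mid\bar X)$. By martingale convergence, we can choose $\ell$ so that $\mathbb E\|f(X)-\bar f(\bar X)\|_1\le\zeta/3$. We also have $\bar Q(\bar f)=0$ and $\bar Q(\|\bar f\|_1^2)\le4e^\rho$.

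Every conditional law on a Euclidean or finite space given $\bar X$ can be realized by a measurable function of $(\bar X,V)$, and hence of $X$. We may therefore use randomized rules based on $\bar X$. Set

$$
\theta=\frac{\zeta^2}{18K},\qquad q=\rho+2\log(12/\zeta).
$$

For a value of $N$ chosen below, apply Theorem 3.1 to $(\bar Q,\bar f)$ with $m=K$. Let $k=eC_0\sqrt{p(K\log N+q)}$ and $E=\{|D|>k\}$. Markov's inequality gives $\mathbb P(E)\le e^{-q}$. However $\bar X$ is coupled with $E$, Cauchy–Schwarz gives

$$
2\mathbb E\big(\|\bar f(\bar X)\|_1\mathbf 1_E\big)\le4e^{(\rho-q)/2}=\zeta/3. \tag{5}
$$

*Step 3: deletion.* Take $N=\lceil4e^\rho/\theta\rceil$, and couple $\bar X=X^\iota$ for an independent uniform index $\iota$. The pair $O'=(D,\bar X_{D^c})$ is a function of $(X^1,\dots,X^N)$. By conditional independence given $\nu$,

$$
\Delta(\bar f(\bar X);O')\le\mathbb E\Big\|\frac1N\sum_i\bar f(X^i)\Big\|_1\le\sqrt{K\Big(\theta+\frac{4e^\rho}N\Big)}\le\zeta/3 .
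$$

Let $S=D\cup\{1\}$ off $E$, and $S=\{1\}$ on $E$. Off $E$, the pair $O=(S,\bar X_{S^c})$ agrees with a function of $O'$. So (5) gives $\Delta(\bar f(\bar X);O)\le2\zeta/3$.

This quantity depends only on the joint law of $(\bar X,S)$. Realize that law with $S=S(X)$, as in Step 2. Since $1\in S$, we have $O=(S,X_{S^c})$, which determines $(S,X_\delta)$. Replacing $\bar f$ by $f$ gives $\Delta_Q(f(X);O)\le\zeta$.

After a change on a null set, $|S(x)|\le k+1$ for every $x$. Both $\log N$ and $q$ are at most $C(\log(K/\varepsilon)+\rho)$. This proves (i).

*Step 4: overwriting.* Take $N=2$ and couple $\bar X=X^1$. Then

$$
\Delta(\bar f(X^1);X^2)\le\Delta\big(\bar f(X^1);(\nu,X^2)\big)=\mathbb E\|\nu(\bar f)\|_1\le\sqrt{K\theta}\le\zeta/3 .
$$

Let $O$ equal $X^2$ off $E$ and $X^1$ on $E$, with its first coordinate set to zero in both cases. Realize $O$ as a function of $X$, and put $\delta(x)=x-O(x)$. As in Step 3, $\Delta_Q(f(X);O)\le\zeta$.

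After a change on a null set, $O(x)$ lies in $[0,1]^p$ and differs from $x$ in at most $k+1$ coordinates. Finally, $K\log2+q\le C(K+\log(1/\varepsilon)+\rho)$. This proves (ii). ∎

**Proof of Lemma 5.1.** We first show that (1) fails if $J(\delta)\le bt/40$.

A mask can only decrease the block sums, so $Y\in F(X_\delta)$ on $A$. When $b=1$, the same holds for any localizer, because $T_1$ moves by at most $t/40$. Thus $\mathbb P(Y\in F(X_\delta))=\beta$.

A flagged block either has $T_y(X)\le0$ or uses at least $t/2$ of the budget. Since $w\le1$ off $A$, we have $\mathbb P(T_y(X)\le0)\le\frac12+\beta$. Therefore

$$
\mathbb E|F(X_\delta)|\le b\big(\tfrac12+\beta\big)+2J(\delta)/t\le0.6\,b .
$$

By symmetry, $\bar\eta_y=\beta/b$ for $y\le b$. It follows that

$$
\begin{aligned}
H(Y)-\mathbb EL(d(X_\delta),Y)&=\frac\beta2-\mathbb E\log\Big(1+(\sqrt e-1)\frac\beta b|F(X_\delta)|\Big)\\
&\ge\beta(0.5-0.65\times0.6)=1.1\,\varepsilon .
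\end{aligned}
$$

It remains to bound $t$ from below. Let $\alpha=Q(T_1\le-t)$ and $\Lambda=\log(b/\varepsilon)+\rho\ge9$. From $(1-\alpha)^b=1-\beta e^{-\rho}$ we get $b\alpha\le2\beta e^{-\rho}$. Hence

$$
\log(1/\alpha)-2\ge\Lambda-5\ge\Lambda/3 .
$$

Suppose $t\le n/6$, and put $a=6t/n$. Under a new law $Q'$, give the coordinates of block 1 independent densities $1+a(1-2x)$. Then $T_1$ is log-concave with mean $-t$. By (F2) and Cauchy–Schwarz,

$$
e^{-2}\le Q'(T_1\le-t)^2\le(1+a^2/3)^n\alpha\le e^{12t^2/n}\alpha .
$$

So $t^2\ge n\Lambda/36$. In all cases, then, $t\ge\frac16\min\{n,\sqrt{n\Lambda}\}$. Since $bn\ge p/2$, we obtain $bt\ge\frac1{12}\min\{p,\sqrt{pb\Lambda}\}$. ∎

**Proof of Lemma 6.1.** Put $u=\sqrt n/100$, and suppose $\mathbb E\|\delta(X)\|_1\le bu/10$. Let $\phi$ be the probability that $T_V(X)$ and $T_V(X_\delta)$ have different signs.

A sign change requires either $|T_V(X)|\le u$ or a disruption of $L_1$-norm at least $u$ in block $V$. By (F2), Markov's inequality and the independence of $V$ and $X$,

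$$
\phi\le2u\sqrt{12/n}+0.1\le0.17 .
$$

Since $H(Y)=\log(2b)$,

$$
H(Y)-\mathbb EL(d(X_\delta),Y)=(1-\phi)\log\tfrac32-\phi\log2>0.2 .
$$

Finally, $bu/10\ge\sqrt{pb/2}/1000$. ∎

**Proof of Theorem 4.2.** Each changed coordinate contributes at most 1 to $\|\delta(x)\|_1$. The upper bounds therefore follow from Theorem 4.1 and (2).

Both benchmark learners have positive risk. Taking $\delta=0$ in Lemmas 5.1 and 6.1 shows that they are informative, so those lemmas bound $\tau_\varepsilon^0$ from below.

For masks and deletions, use Lemma 5.1 with $b=\min(K-1,p)$. If $b=p$, the bound is $cp$. Otherwise $b\ge K/2$, and the bound has the stated order.

For $\mathcal H_b$, use Lemma 5.1 with $b=1$ and Lemma 6.1 with $b=\min(\lfloor K/2\rfloor,p)$. They give

$$
c\min\big\{p,\sqrt{p(\log(1/\varepsilon)+\rho)}\big\}\qquad\text{and}\qquad c\min\{p,\sqrt{pK}\}.
$$

The larger of these has the stated order. ∎

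**Proof of Lemma A.1.** We may assume $u=p-|S|>0$. Let $T$ and $T'$ be the sums of $X_j-1/2$ over all $j$ and over $j\notin S$, respectively.

By exchangeability, $a:=\mathbb E(YT')=(u/p)\mathbb E|T|$. Since $\mathbb ET^2=p/12$ and $\mathbb ET^4\le3(\mathbb ET^2)^2$, (F4) gives $(\mathbb E|T|)^2\ge p/36$. Also $\mathbb Ee^{\pm\lambda T'}\le e^{\lambda^2u/24}$. The variational formula for relative entropy, applied to $\lambda YT'$, yields

$$
I(Y;X_{S^c})\ge\sup_\lambda\Big(\lambda a-\frac{\lambda^2u}{24}\Big)=\frac{6a^2}u\ge\frac u{6p}.\qquad∎
$$

**Proof of Corollary B.1.** Generate $Y$ from $\eta(\varphi(Z))$, which preserves the law of $(X,Y)$. Apply Theorem 4.1(i) to $(Z,Y)$. This gives a set $S'(Z)$ of size at most $k=C\sqrt{nK(\log(K/\varepsilon)+\rho)}$.

Let $S$ consist of the features that depend on some coordinate in $S'$. Then $|S|\le\kappa k$, and $(S,X_{S^c})$ is a function of $(S',Z_{S'^c})$. Deleting $S$ therefore gives $d$ a risk of at least $H(Y)-\varepsilon$.

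Let $g(x,S)$ be the expected loss of $d$ at input $x$ after deleting $S$. Since $Y$ and $Z$ are independent given $X$, the risk above equals $\mathbb Eg(X,S)$. For each $x$, choose the first set, in a fixed order, that maximizes $g(x,\cdot)$ among sets of size at most $\kappa k$. This deletion localizer depends only on $x$ and satisfies (1). ∎
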